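# Near-Optimal and Exact Convex Formulations of Robust One-hidden-layer Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a one-hidden-layer ReLU network with weight decay is known to admit a convex upper bound. That bound has no guarantee on its gap, and we show that it can be off by an arbitrarily large factor. This work closes the gap in two ways. First, for every dataset and every perturbation radius, an adaptive sampling procedure builds a convex program whose value is within a factor $1+\eta$ of the global adversarial optimum. For fixed accuracy, data scale and regularization, its size is linear in the number of samples and independent of the input dimension. Second, we give an explicit convex program that uses the same variables as the known bound, is never worse, and is exact for almost every dataset at all sufficiently small radii. Both results cover the hinge, squared and logistic losses.

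## 1 Introduction

Neural networks are increasingly used where errors are costly, yet small changes to their inputs can alter their predictions. The standard defense is adversarial training, which minimizes the worst-case loss over a neighborhood of each training point [12]. This is a non-convex minimax problem, and the gradient methods applied to it do not reveal how far their output is from optimal.

One-hidden-layer networks are a natural place to seek global guarantees, because their training on clean data is equivalent to a finite convex program [15]. We study how much of this equivalence survives in the presence of an adversary.

### 1.1 Related work and overview

Bai, Gautam, Gai and Sojoudi [2, Theorem 3] derived a convex upper bound on adversarial training by requiring each neuron to keep one activation state on each perturbation set. The journal version [3] treats more losses but remains an upper bound. Kuelbs, Lall and Pilanci [10] obtained an exact program for quadratic activations, while retaining the bound of [2] for ReLU. Yin and Lesage-Landry [18] gave convex restrictions of Lipschitz-regularized training. None of these works bounds the gap to the ReLU adversarial optimum.

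More is known for clean training. The sampling result [2, Theorem 2] shows that one more random activation pattern is unlikely to help, but does not bound the distance to the optimum. Kim and Pilanci [9] proved a ratio $O(\sqrt{\log n})$ for Gaussian data with $n$ proportional to $d$. For arbitrary data, Ergen and Pilanci [8] truncate the data matrix to rank $T$. In terms of the parameter $\kappa$ of Section 3, their bound gives a worst-case ratio $(1+\kappa/\sqrt T)^2$. Wang and Pilanci [16] showed that approximation is NP-hard in general. Dimension reduction for robust learning was studied in [14], for multi-index models under $\ell_2$ perturbations.

We strengthen the upper bound of [2] as follows.

- Theorem 2 attains the expected ratio $1+4\kappa^2/T$ in a subspace of dimension at most $T$. It holds for arbitrary data, radii and convex perturbation sets, including $\ell_\infty$ boxes.
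- Theorem 3 gives a finite convex program that equals the adversarial optimum for generic data and small radii.
- Theorem 4 bounds the relative gap of this program by $O(\epsilon^2)$ for classification, with explicit constants. Proposition 5 shows that the gap of [2] is $\Omega(\epsilon)$ on an open set of datasets.

Several ingredients are borrowed. Sampling by squared distance to the current subspace is due to Deshpande et al. [5], and growing a subspace before searching it exhaustively is used for multi-index models in [6]. Linear lower bounds on a ReLU are standard in certification [17], and linearizing only the concave part of a function is the idea of the concave-convex procedure [19]. Mishkin et al. [13] also remove activation constraints, by passing to gated networks. Our exactness proof represents networks by measures, as in [1].

## 2 Background

### 2.1 Notations

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and $y$ is the vector of targets. We say that $X$ is in *general position* if any $\min(n,d)$ rows are linearly independent. Unmarked vector norms are Euclidean, and $[n]=\{1,\dots,n\}$. A network of width $m$ and its path norm are
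$$f(x)=\sum_{j=1}^m\alpha_j(x^\top u_j)_+,\qquad \|f\|=\sum_{j=1}^m|\alpha_j|\,\|u_j\|.$$
The weight decay $\frac12\sum_j(\|u_j\|^2+\alpha_j^2)$ is at least $\|f\|$, with equality after a rescaling that preserves the function. We therefore regularize with $\beta\|f\|$, where $\beta>0$. The loss $\ell:\mathbb R^n\to[0,\infty)$ is convex, and its dependence on $y$ is suppressed.

### 2.2 Convex neural-network training

Clean training is the problem
$$\min_f\ \ell\big(f(x_1),\dots,f(x_n)\big)+\beta\|f\|.\tag{1}$$
Put $G(\lambda)=\inf_s\{\ell(s)+\lambda^\top s\}$ and $\Phi_\lambda(u)=\sum_k\lambda_k(x_k^\top u)_+$. The dual of (1) is
$$\max_\lambda\ G(\lambda)\quad\text{s.t.}\quad|\Phi_\lambda(u)|\le\beta\|u\|,\ \ \forall u\in\mathbb R^d.\tag{2}$$
Pilanci and Ergen [15] proved that (1) has a minimizer of width at most $n+1$, and that (1) and (2) have the same value.

### 2.3 Adversarial training

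Let $K$ be a compact convex set containing $0$. The choice $K=[-1,1]^d$ gives $\ell_\infty$ perturbations. Define
$$B_k=x_k+\epsilon K,\qquad R=\max_k\max_{x\in B_k}\|x\|,\qquad\rho=\epsilon\max_{\delta\in K}\|\delta\|.$$
Adversarial training over networks of all finite widths is
$$p^\star=\inf_fJ(f),\qquad J(f)=\max_{z_1\in B_1,\dots,z_n\in B_n}\ell\big(f(z_1),\dots,f(z_n)\big)+\beta\|f\|.\tag{3}$$

Let $(d_{ik})_{k\in[n]}$, for $i\in[\widehat P]$, list all activation patterns $(\mathbf 1[z_k^\top u\ge0])_{k\in[n]}$ with $u\in\mathbb R^d$ and $z_k\in B_k$. Vectors $v_i,w_i\in\mathbb R^d$ define a network and its path norm,
$$f_{v,w}(x)=\sum_i\big[(x^\top v_i)_+-(x^\top w_i)_+\big],\qquad\|f_{v,w}\|=\sum_i(\|v_i\|+\|w_i\|).$$
The program of Bai et al. is
$$\begin{aligned}p_{\rm st}=\min_{v,w}\ &\max_{z_k\in B_k}\ell\Big(\big(\textstyle\sum_id_{ik}z_k^\top(v_i-w_i)\big)_{k\in[n]}\Big)+\beta\sum_i(\|v_i\|+\|w_i\|)\\ \text{s.t. }\ &(2d_{ik}-1)x^\top v_i\ge0,\quad(2d_{ik}-1)x^\top w_i\ge0,\quad\forall i,k,\ \forall x\in B_k.\end{aligned}\tag{4}$$
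Its constraints make every neuron *stable*: the pre-activation does not take both signs on any $B_k$.

**Theorem 1** ([2, Theorem 3]). *A solution of (4) satisfies $p^\star\le J(f_{v,w})=p_{\rm st}$.*

## 3 Near-Optimal Convex Training

In this section $\ell(s)=\frac1n\sum_k\ell_k(s_k)$, with each $\ell_k$ convex and nonnegative. Let $L$ be a common Lipschitz constant of the $\ell_k$ on the interval $I=[-R\ell(0)/\beta,\ R\ell(0)/\beta]$, and put
$$\kappa=LR/\beta.$$

Problem (3) can be discretized once the neurons are confined to a low-dimensional subspace. The difficulty is to find that subspace. Projecting onto the principal components of $X$ need not preserve robustness, because an orthogonal projection need not map an $\ell_\infty$ ball into itself. Algorithm 1 instead builds the subspace from the adversary's optimal responses.

> **Algorithm 1: Adaptive convex adversarial training**
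>
> Fix an integer $T\ge1$ and set $V_0=\{0\}$. For $t=0,\dots,T-1$, let $\Pi_t$ be the orthogonal projector onto $V_t$ and do the following.
>
> 1. Choose a finite $1/T$-net $\mathcal G_t$ of the unit sphere of $V_t$. Choose finite sets $A_{tk}\subseteq B_k$ such that $\Pi_tA_{tk}$ is an $R/T$-net of $\Pi_tB_k$.
> 2. With $f_c(x)=\sum_{g\in\mathcal G_t}c_g(x^\top g)_+$, solve
> $$q_t=\min_{c,s}\ \frac1n\sum_ks_k+\Big(\beta+\frac{LR}T\Big)\|c\|_1\quad\text{s.t.}\quad\ell_k(f_c(z))\le s_k,\ \ \forall k,\ \forall z\in A_{tk}.\tag{5}$$
> 3. Let $\pi_t(k,z)$ be optimal Lagrange multipliers of (5). Draw $(k,z)$ with probability proportional to $\pi_t(k,z)\|z-\Pi_tz\|^2$, and set $V_{t+1}=V_t+\mathbb Rz$. If all these weights vanish, set $V_{t+1}=V_t$.
>
> Return $q=\min_tq_t$ and the corresponding network $\widehat f$.

**Theorem 2.** *For every $X$, $y$, $K$, $\epsilon$ and $\beta$, Algorithm 1 satisfies*
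$$p^\star\le J(\widehat f)\le q,\qquad\mathbb E\,q\le\Big(1+\frac{4\kappa^2}T\Big)p^\star.\tag{6}$$
*With $N=(2T^2)^{\min(d,T)}$, the nets can be chosen so that (5) has at most $N+n$ variables and $nN$ constraints. Each round then needs at most $nN$ convex feasibility problems in $d$ variables, which are linear programs for $\ell_\infty$ perturbations.*

*The rate is sharp for this algorithm: for every $T$ and every $\kappa\in[2,2\sqrt T]$, there is an instance on which $q\ge(1+\kappa^2/(64T))\,p^\star$ always holds.*

Appendix A.1 contains the proof. The idea is that whenever (5) is far from optimal, the sampled adversarial example reveals a direction that a near-optimal network uses and that $V_t$ misses.

**Corollary 2.1.** *Let $\eta,\xi\in(0,1)$ and $T\ge8\kappa^2/\eta$. With probability at least $1-\xi$, the best of $\lceil\log_2(1/\xi)\rceil$ independent runs satisfies $J(\widehat f)\le(1+\eta)p^\star$. Moreover, sampling $m$ neurons from $\widehat f$ gives a network of width $m$ with expected objective at most $(1+4\kappa/\sqrt m)J(\widehat f)$.*

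The proof is in Appendix A.2. For fixed $\kappa$ and $\eta$, the method solves $O(n)$ convex problems of polynomial size, and width $O(\kappa^2/\eta^2)$ suffices. We treat these subproblems as solved exactly. The factor $N$ is exponential in $\kappa^2/\eta$, so the method is not practical under very weak regularization. In view of [16], polynomial dependence on all parameters should not be expected.

## 4 Exact Convex Adversarial Training

We next remove the stability constraints from (4). Since $d_{ik}t\le(t)_+$ for every real $t$, the functions
$$\underline f_k(x)=\sum_i\big[d_{ik}x^\top v_i-(x^\top w_i)_+\big],\qquad\overline f_k(x)=\sum_i\big[(x^\top v_i)_+-d_{ik}x^\top w_i\big]\tag{7}$$
satisfy $\underline f_k\le f_{v,w}\le\overline f_k$ for all $v,w$. Each of them linearizes only the neurons of one sign. Put $a_k(v,w)=\min_{B_k}\underline f_k$ and $b_k(v,w)=\max_{B_k}\overline f_k$. The *one-sided program* is
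$$p_{\rm os}=\min_{v,w}\ \max_{a(v,w)\le s\le b(v,w)}\ell(s)+\beta\sum_i(\|v_i\|+\|w_i\|).\tag{8}$$

Exactness depends on a property of the clean problem alone. Call $X$ *degenerate* if there are a solution $\lambda$ of (2), an index $k$, and unit vectors $u^+,u^-$ with
$$\Phi_\lambda(u^+)=\beta,\qquad\Phi_\lambda(u^-)=-\beta,\qquad x_k^\top u^+=x_k^\top u^-=0.\tag{9}$$

**Theorem 3.** *For every convex loss, (8) is a convex program, and each of its solutions satisfies*
$$p^\star\le J(f_{v,w})\le p_{\rm os}\le p_{\rm st}.$$
*If $X$ is not degenerate, there is $\epsilon_0>0$ such that $p_{\rm os}=p^\star$ for all $\epsilon\le\epsilon_0$. For these radii, $f_{v,w}$ globally minimizes (3) at every width $m\ge|\{i:v_i\ne0\}|+|\{i:w_i\ne0\}|$.*

The proof is in Appendix A.3. Program (4) forbids any neuron's hyperplane from cutting a perturbation set. Program (8) loses nothing unless neurons of both output signs cut the same set, and nondegeneracy rules this out at small radii.

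**Corollary 3.1.** *Fix $y$, $K$ and $\beta$. If $\ell$ is differentiable or is the hinge loss, then Lebesgue-almost every $X$ is nondegenerate, so (8) is exact for all sufficiently small $\epsilon$. For the logistic loss, this holds for every $X$ in general position.*

The corollary is proved in Appendix A.4.

## 5 Convex Hinge Loss Adversarial Training

Let $y\in\{-1,1\}^n$ and $\ell(s)=\frac1n\sum_k(1-y_ks_k)_+$. Then $\kappa=R/\beta$ and (5) is a linear program.

For $\ell_\infty$ perturbations, the concave function $\underline f_k$ attains its minimum at a vertex of $B_k$, and the convex function $\overline f_k$ attains its maximum at one. Hence (8) becomes the second-order cone program
$$\begin{aligned}\min_{v,w,\ t\ge0}\ &\frac1n\sum_kt_k+\beta\sum_i(\|v_i\|+\|w_i\|)\\ \text{s.t. }\ &t_k\ge1-\underline f_k(x)\ \text{ if }y_k=1,\qquad t_k\ge1+\overline f_k(x)\ \text{ if }y_k=-1,\end{aligned}\tag{10}$$
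where $x$ ranges over the vertices of $B_k$. The price relative to (4) is $2^d$ constraints per sample. When $X$ has rank $d$, program (4) already has $\widehat P\ge2^d$ blocks of variables.

The threshold $\epsilon_0$ in Theorem 3 is not explicit. The next result, proved in Appendix A.5, is explicit and does not require nondegeneracy.

**Theorem 4.** *Let $\ell(s)=\frac1n\sum_k\phi(y_ks_k)$, where $\phi\ge0$ is convex, nonincreasing and $L$-Lipschitz on $\mathbb R$. Let $X$ be in general position, put $r=\min(n,d)$, and let $\sigma>0$ be the smallest singular value among all $r$-row submatrices of $X$. If $n\le d$, or if $3dR\rho<\sigma^2$, then*
$$p_{\rm os}\le\Big(1+\frac{2r\rho^2}{\sigma^2}+\frac{2L\rho^2}{\beta\sigma}\Big)p^\star.$$

## 6 Convex Squared Loss Adversarial Training

Let $\ell(s)=\frac1{2n}\|s-y\|^2$, which agrees with the problem in [2] after rescaling $\beta$. Theorem 2 applies with $L=\|y\|_\infty+R\|y\|_\infty^2/(2\beta)$. For $\ell_\infty$ perturbations, (8) becomes
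$$\begin{aligned}\min_{v,w,t}\ &\frac1{2n}\sum_kt_k^2+\beta\sum_i(\|v_i\|+\|w_i\|)\\ \text{s.t. }\ &t_k\ge\overline f_k(x)-y_k,\quad t_k\ge y_k-\underline f_k(x)\quad\text{for all }k\text{ and all vertices }x\text{ of }B_k.\end{aligned}\tag{11}$$
By Corollary 3.1, this program solves robust regression exactly for almost every $X$ at all sufficiently small radii.

## 7 Examples

The following examples show that the guarantees above fail for program (4). They are verified in Appendix A.6.

**Proposition 5.** *Consider the hinge loss with $\ell_\infty$ perturbations.*

*(a) Let $y=(1,-1)$ and $\beta\le1/2$. For all $(x_1,x_2)$ in a neighborhood of $((2,1),(2,-1))$ and all sufficiently small $\epsilon$, we have $p_{\rm st}\ge(1+\epsilon/30)\,p^\star$.*

*(b) Let $X=I_3$, $y=(1,1,-1)$ and $\epsilon=2/5$. Then $p_{\rm st}=1$, whereas $p^\star\le p_{\rm os}\le85\beta$.*

In (a), program (4) is inexact at every small positive radius, while (8) is exact at small radii for almost every dataset in the neighborhood. In (b), program (4) returns the zero network although the three boxes can be classified perfectly. Its ratio diverges as $\beta\to0$.

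## 8 Conclusion

We replaced the convex upper bound on adversarial training by two-sided guarantees. At every radius, sampling adversarial examples from dual solutions gives a $(1+\eta)$-approximation in a subspace of dimension $O(\kappa^2/\eta)$. At small radii, linearizing only the neurons of one sign gives a program that is exact for almost every dataset. We do not claim exactness at large radii. Reducing the cost of the search within the subspace remains open.

## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[2] Y. Bai, T. Gautam, Y. Gai, S. Sojoudi. Practical convex formulation of robust one-hidden-layer neural network training. arXiv:2105.12237, 2021.

[3] Y. Bai, T. Gautam, S. Sojoudi. Efficient global optimization of two-layer ReLU networks: Quadratic-time algorithms and adversarial training. *SIAM J. Math. Data Sci.*, 2023.

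[4] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[5] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[6] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

[7] I. Ekeland, R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[8] T. Ergen, M. Pilanci. The convex landscape of neural networks: Characterizing global optima and stationary points via Lasso models. arXiv:2312.12657, 2023.

[9] S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.

[10] D. Kuelbs, S. Lall, M. Pilanci. Adversarial training of two-layer polynomial and ReLU activation networks via convex optimization. arXiv:2405.14033, 2024.

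[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[13] A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

[14] A. Mousavi-Hosseini, A. Javanmard, M. Erdogdu. Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449, 2024.

[15] M. Pilanci, T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

[16] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

[17] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.

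[18] C. Yin, A. Lesage-Landry. Convex training of Lipschitz-regularized shallow neural networks. arXiv:2606.19652, 2026.

[19] A. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.

## A Appendix

### A.1 Proof of Theorem 2

A network of path norm at most $\ell(0)/\beta$ maps every $B_k$ into $I$. The Lipschitz bound is applied only to such networks.

**Upper bound.** Taking $c=0$ in (5) shows that $q_t\le\ell(0)$, so an optimal $c$ has $\|c\|_1\le\ell(0)/\beta$. The function $f_c$ is $\|c\|_1$-Lipschitz and depends only on $\Pi_tx$. Therefore
$$\max_{x\in B_k}\ell_k(f_c(x))\le s_k+LR\|c\|_1/T,$$
which gives $p^\star\le J(f_c)\le q_t$.

If $p^\star=\ell(0)$, then (6) follows. Otherwise fix any network $f=\sum_j\alpha_j(x^\top u_j)_+$ with unit vectors $u_j$ and $J(f)<\ell(0)$. Its path norm $M$ lies in $(0,\ell(0)/\beta]$. Since $J(f)\ge\ell(0)-LRM+\beta M$, we have $\kappa>1$. Define
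$$C=\frac1M\sum_j|\alpha_j|u_ju_j^\top,\qquad Q_t=I_d-\Pi_t,\qquad r_t=\operatorname{tr}(CQ_t)\ge0.$$

**The gap in one round.** Program (5) satisfies Slater's condition. Its multipliers therefore exist and satisfy $\sum_z\pi_t(k,z)=1/n$ for each $k$, and
$$q_t=\min_c\ \mathbb E_{(k,z)\sim\pi_t}\,\ell_k(f_c(z))+(\beta+LR/T)\|c\|_1.\tag{12}$$
For each $j$ with $\Pi_tu_j\ne0$, choose $g_j\in\mathcal G_t$ within $1/T$ of $\Pi_tu_j/\|\Pi_tu_j\|$. Summing over these $j$, put
$$\widetilde f(x)=\sum_j\alpha_j\|\Pi_tu_j\|\,(x^\top g_j)_+.$$
Since $\|\Pi_tu_j\|\le1-\frac12\|Q_tu_j\|^2$, the coefficients of $\widetilde f$ have $\ell_1$ norm at most $M(1-r_t/2)$. For $\|z\|\le R$, the Cauchy–Schwarz inequality gives
$$|\widetilde f(z)-f(z)|\le\sum_j|\alpha_j|\,|z^\top Q_tu_j|+\frac{MR}T\le M\sqrt{z^\top Q_tCQ_tz}+\frac{MR}T.$$
Put $e_t=\mathbb E_{\pi_t}[z^\top Q_tCQ_tz]$. Substituting $\widetilde f$ into (12) and using $A_{tk}\subseteq B_k$ yields
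$$q_t\le J(f)+LM\sqrt{e_t}-\frac{\beta M}2r_t+\frac{2LRM}T.\tag{13}$$

**Progress in one round.** Drawing $z$ adds $Q_tzz^\top Q_t/\|Q_tz\|^2$ to the projector. Conditionally on the past, the sampling rule gives
$$\mathbb E[r_t-r_{t+1}\mid\text{past}]=\frac{e_t}{\mathbb E_{\pi_t}\|Q_tz\|^2}\ge\frac{e_t}{R^2}.$$
If the denominator vanishes, then $e_t=0$ and $r_{t+1}=r_t$, so the final bound still holds.

**Summation.** Put $\bar r_t=\mathbb E\,r_t$ and $\gamma=(\mathbb E\,q-J(f))/(\beta M)-2\kappa/T$. Take expectations in (13), and apply Jensen's inequality and then $\kappa\sqrt h\le\frac{t+2}4h+\frac{\kappa^2}{t+2}$. For every $t<T$,
$$\gamma\le\kappa\sqrt{\bar r_t-\bar r_{t+1}}-\frac{\bar r_t}2\le\frac t4\bar r_t-\frac{t+2}4\bar r_{t+1}+\frac{\kappa^2}{t+2}.$$
Multiply by $t+1$ and sum over $t$. The terms in $\bar r_t$ telescope to a nonpositive number, so $\frac{T(T+1)}2\gamma\le T\kappa^2$. Since $\kappa>1$ and $\beta M\le J(f)$, we obtain $\mathbb E\,q\le(1+4\kappa^2/T)J(f)$. The algorithm does not depend on $f$, so taking the infimum over $f$ proves (6).

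**Size.** Let $h=\dim V_t\le\min(d,T)$. In orthonormal coordinates of $V_t$, divide $[-1,1]^h$ into $(2T^2)^h$ cubes of side $T^{-2}$. Each has diameter at most $1/T$. Form $\mathcal G_t$ by taking a unit vector from each cube that contains one. Form $A_{tk}$ by taking, for each cube $W$, a point $z\in B_k$ with $\Pi_tz\in RW$ if one exists.

**Sharpness.** Use the hinge loss with $\epsilon=0$ and all labels equal to $1$. In $\mathbb R^{2T+1}$, take the basis vectors $\mathbf e_1,\dots,\mathbf e_{2T}$ and $2T$ copies of $a\mathbf e_0$, where $1/(2T)\le a^2\le1$. Define $\beta,\omega>0$ by
$$\beta^2=\frac{a^2}4+\frac1{16T},\qquad\omega^2=\frac{a^2}4+\frac1{8T}.$$
Then $\kappa=1/\beta\le2/a$, and $\kappa$ covers $[2,2\sqrt T]$ as $a$ varies.

A unit vector $u$ in the span of at most $T$ data points has $\frac1n\sum_k(x_k^\top u)_+\le\beta$ by Cauchy–Schwarz. The loss of any network $f$ is at least $1-\frac1n\sum_kf(x_k)$, so $q\ge J(\widehat f)\ge1$.

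On the other hand, the single neuron $u=\mathbf e_0/a+\sum_{i\ge1}\mathbf e_i/(2Ta^2)$ has norm $2\omega/a^2$. Its outputs lie in $[0,1]$ and have mean $2\omega^2/a^2$. Hence
$$p^\star\le1-\frac{2\omega(\omega-\beta)}{a^2}\le1-\frac{\omega^2-\beta^2}{a^2}\le1-\frac{\kappa^2}{64T}.\qquad\blacksquare$$

### A.2 Proof of Corollary 2.1

Markov's inequality for $q-p^\star\ge0$ shows that each run succeeds with probability at least $1/2$. This proves the first claim.

The second claim is the Maurey–Barron sampling argument [4]. Write $\widehat f=f_c$ and $M=\|c\|_1$, and assume $M>0$. Draw $g_1,\dots,g_m$ independently with probabilities $|c_g|/M$, and put $f_m=\frac Mm\sum_i\operatorname{sgn}(c_{g_i})(x^\top g_i)_+$. This network has path norm $M$.

Symmetrization with random signs $\varepsilon_i$ costs a factor $2$. By the contraction inequality [11, Theorem 4.12], removing a $1$-Lipschitz function that vanishes at $0$ costs another factor $2$. Thus
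$$\mathbb E\sup_{\|x\|\le R}|f_m(x)-\widehat f(x)|\le\frac{4MR}m\,\mathbb E\Big\|\sum_i\varepsilon_ig_i\Big\|\le\frac{4MR}{\sqrt m}.$$
Multiplying by $L$ and using $\beta M\le J(\widehat f)$ proves the claim. $\blacksquare$

### A.3 Proof of Theorem 3

**Convexity and ordering.** By (7), $a_k$ is concave and $b_k$ is convex in $(v,w)$, and $a_k\le b_k$. The loss is a supremum of affine functions $c^\top s+c_0$. The maximum of each over $a\le s\le b$ equals
$$c_0+\sum_k\big[(c_k)_+b_k-(-c_k)_+a_k\big],$$
which is convex in $(v,w)$. So the objective of (8) is convex. It is also finite and coercive, and hence attains its minimum.

The inclusions $f_{v,w}(B_k)\subseteq[a_k,b_k]$ show that this objective is at least $J(f_{v,w})$. If $(v,w)$ is feasible for (4), then $\underline f_k=f_{v,w}=\overline f_k$ on $B_k$, so the objectives of (4) and (8) agree. Thus $p_{\rm os}\le p_{\rm st}$.

We prove exactness in four steps.

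**Step 1: an optimal measure.** For a finite signed measure $\nu$ on the unit sphere, let $f_\nu(x)=\int(x^\top u)_+\,d\nu(u)$, and let $\|\nu\|$ be its total variation. On $\prod_kC(B_k)$ with the supremum norm, define the continuous convex functional
$$F(h)=\max_{z_k\in B_k}\ell\big(h_1(z_1),\dots,h_n(z_n)\big).$$
We identify $f_\nu$ with its restrictions to the sets $B_k$.

The functional $F(f_\nu)+\beta\|\nu\|$ has a minimizer. Indeed, the ball $\|\nu\|\le\ell(0)/\beta$ is weak-\* sequentially compact, and the norm is lower semicontinuous. On this ball the functions $f_\nu$ are equi-Lipschitz, so weak-\* convergence gives uniform convergence on each $B_k$.

Fix a minimizer with Jordan decomposition $\nu=\nu^+-\nu^-$ and value $\widetilde p$. Finite networks correspond to atomic measures, so $\widetilde p\le p^\star$. Since $x_k\in B_k$, every $\lambda'$ feasible for (2) satisfies
$$\widetilde p\ge\ell\big(f_\nu(x_1),\dots,f_\nu(x_n)\big)+\sum_k\lambda'_kf_\nu(x_k)\ge G(\lambda').\tag{14}$$

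The subdifferential sum and chain rules hold for continuous convex functions and bounded linear maps [7, Chapter I, Section 5]. They provide signed measures $\mu_k$ on $B_k$ with $-\mu\in\partial F(f_\nu)$, such that
$$\Psi(u)=\sum_k\int(x^\top u)_+\,d\mu_k(x)$$
satisfies $|\Psi|\le\beta$ on the sphere and $\int\Psi\,d\nu=\beta\|\nu\|$. In particular, $\Psi=\pm\beta$ on the support of $\nu^\pm$.

For $\epsilon\le1$, the values of $f_\nu$ on the sets $B_k$ are uniformly bounded. As $\ell$ is Lipschitz on bounded sets, $\sum_k\|\mu_k\|\le\Lambda$ for some $\Lambda$ independent of $\epsilon$. Put $\lambda_k=\mu_k(B_k)$. Then
$$|\Psi(u)-\Phi_\lambda(u)|\le\Lambda\rho\quad\text{for all unit }u.\tag{15}$$
The subgradient inequality at the constant functions $h_k\equiv s_k$ reads $\ell(s)\ge F(f_\nu)-\lambda^\top s+\beta\|\nu\|$. Hence $G(\lambda)\ge\widetilde p$, and by (14), $G(\lambda)$ is at least the optimal value of (2).

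**Step 2: only one sign cuts each set.** We claim that for all small $\epsilon$ and every $k$, the support of at least one of $\nu^+,\nu^-$ contains no $u$ whose hyperplane $u^\perp$ meets $B_k$.

Otherwise there are a fixed $k$, a sequence of radii tending to $0$, and vectors $u^\pm\in\operatorname{supp}\nu^\pm$ with $|x_k^\top u^\pm|\le\rho$. Pass to a subsequence along which $\lambda$, $u^+$ and $u^-$ converge. By (15), the limit of $\lambda$ is feasible for (2), and the limits satisfy (9). Since $G$ is upper semicontinuous, the limit of $\lambda$ is also optimal. This contradicts nondegeneracy.

**Step 3: fractional activation states.** Fix such an $\epsilon$ and an index $k$, and write $f^\pm=f_{\nu^\pm}$. Call a measurable function $\theta$ from the sphere to $[0,1]$ *admissible* if

- $\theta(u)=1$ whenever $x^\top u\ge0$ on all of $B_k$, and
- $\theta(u)=0$ whenever $x^\top u<0$ on all of $B_k$.

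We construct admissible $\theta_k^\pm$ such that the vectors $g_k^\pm=\int\theta_k^\pm(u)\,u\,d\nu^\pm(u)$ satisfy
$$\min_{x\in B_k}\big[x^\top g_k^+-f^-(x)\big]=\min_{B_k}f_\nu,\qquad\max_{x\in B_k}\big[f^+(x)-x^\top g_k^-\big]=\max_{B_k}f_\nu.\tag{16}$$

If no hyperplane from the support of $\nu^+$ meets $B_k$, take $\theta_k^+(u)=\mathbf 1[x_k^\top u\ge0]$. Then $x^\top g_k^+=f^+(x)$ on $B_k$, which gives the first identity.

Otherwise $f^-$ is linear on $B_k$ by Step 2. Let $Z$ be the set of vectors $\int\theta(u)\,u\,d\nu^+$ with $\theta$ admissible. It is convex, and it is compact by weak-\* compactness in $L^\infty(\nu^+)$. For $x\in B_k$ we have $f^+(x)=\max_{g\in Z}x^\top g$, attained by $\theta(u)=\mathbf 1[x^\top u\ge0]$. The minimax theorem for the bi-affine function $x^\top g-f^-(x)$ on $B_k\times Z$ now provides $g_k^+$.

Exchanging $\nu^+$ and $\nu^-$ gives the second identity.

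**Step 4: merging neurons by pattern.** With the convention $0^0=1$, define
$$v_i=\int u\prod_k\theta_k^+(u)^{d_{ik}}\big(1-\theta_k^+(u)\big)^{1-d_{ik}}\,d\nu^+(u),$$
and define $w_i$ in the same way from $\theta_k^-$ and $\nu^-$.

For fixed $u$, the products are the probabilities of independent Bernoulli variables with means $\theta_k^+(u)$. By admissibility, each outcome of positive probability equals $(\mathbf 1[z_k^\top u\ge0])_k$ for some $z_k\in B_k$. It is therefore one of the $\widehat P$ patterns, and the products sum to $1$ over $i$. Linearity and subadditivity give
$$\sum_id_{ik}v_i=g_k^+,\qquad\sum_i(x^\top v_i)_+\le f^+(x),\qquad\sum_i\|v_i\|\le\|\nu^+\|,$$
and likewise for $w$.

By (16) and the connectedness of $B_k$, we obtain $[a_k,b_k]\subseteq f_\nu(B_k)$ for every $k$. Consequently $p_{\rm os}\le\widetilde p\le p^\star$. $\blacksquare$

### A.4 Proof of Corollary 3.1

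Almost every $X$ is in general position. The exceptional sets below are Boolean combinations of projections of Borel sets. They are thus Lebesgue measurable, and Fubini's theorem applies.

**In general position, (9) forces $\lambda_k=0$.** The rows orthogonal to $u^+$ are linearly independent. Choose $\zeta$ with $x_k^\top\zeta=1$ that is orthogonal to the other such rows. For small $t>0$,
$$2\beta+\lambda_kt=\Phi_\lambda(u^++t\zeta)+\Phi_\lambda(u^+-t\zeta)\le2\beta\sqrt{1+t^2\|\zeta\|^2}.$$
Letting $t\to0$ gives $\lambda_k\le0$. The same argument for $-\lambda$ and $u^-$ gives $\lambda_k\ge0$.

**Degenerate matrices with a unique dual solution form a null set.** Fix $k$ and all rows other than $x_k$. Consider the values of $x_k$ for which $X$ is in general position, (2) has a unique solution, and (9) holds at index $k$.

The dual solutions for two such values both have $k$-th entry $0$, so each is feasible for both problems. They therefore have the same objective value, and by uniqueness they coincide. Hence $\Phi_\lambda$ is one fixed function for all these values of $x_k$.

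This function is linear on each of finitely many convex cones covering $\mathbb R^d$. Each cone contains at most one unit vector with $\Phi_\lambda=\beta$, since two such vectors would give $\Phi_\lambda(u+u')=2\beta>\beta\|u+u'\|$. So (9) confines $x_k$ to finitely many hyperplanes, and Fubini's theorem proves the claim. It remains to prove uniqueness for almost every $X$.

**Differentiable losses.** Let $\widehat y$ be the output vector of a minimizer $f$ of (1), and let $\lambda$ solve (2). Then
$$G(\lambda)=\ell(\widehat y)+\beta\|f\|\ge\ell(\widehat y)+\lambda^\top\widehat y\ge G(\lambda).$$
Thus $\widehat y$ minimizes $\ell(s)+\lambda^\top s$, and $\lambda=-\nabla\ell(\widehat y)$ is unique. For the logistic loss this vector has no zero entry, so general position already excludes (9).

**Hinge loss.** Here $G(\lambda)=\sum_ky_k\lambda_k$ if $0\le y_k\lambda_k\le1/n$ for all $k$, and $G(\lambda)=-\infty$ otherwise. Fix the directions of the rows, let $c_k>0$ be their lengths, and put $\theta_k=c_ky_k\lambda_k$. Problem (2) becomes
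$$\max\ \sum_k\theta_k/c_k\quad\text{s.t.}\quad\theta\in\mathcal C,\quad\theta_k\le c_k/n\ \ \forall k,$$
where the closed convex set $\mathcal C$ does not depend on $c$.

Suppose there are two distinct solutions. Let $S\ne[n]$ be the set of indices at which both equal $c_k/n$. Their midpoint satisfies all other upper bounds strictly. By convexity, both solutions therefore maximize $\sum_{k\notin S}\theta_k/c_k$ over the slice
$$\{\theta\in\mathcal C:\theta_k=c_k/n\ \text{ for }k\in S\}.$$
The support function of this slice is then finite and non-differentiable at $(1/c_k)_{k\notin S}$.

The slice depends only on $S$ and $(c_k)_{k\in S}$. A convex function is differentiable at almost every point of its domain, so the remaining lengths lie in a null set. Fubini's theorem and a union over $S$ complete the proof. $\blacksquare$

### A.5 Proof of Theorem 4

We first replace a unit vector $u$ by a random vector $U$. Writing $D_k=\mathbf 1[x_k^\top U\ge0]$, we require $\mathbb E\|U\|\le1+2r\rho^2/\sigma^2$ and, for all $x\in B_k$,
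$$\begin{aligned}\mathbb E[D_k\,x^\top U]&\ge(x^\top u)_+-2\rho^2/\sigma&&\text{if }y_k=1,\\ \mathbb E(x^\top U)_+&\le(x^\top u)_++2\rho^2/\sigma&&\text{if }y_k=-1.\end{aligned}\tag{17}$$

If $\rho=0$, take $U=u$. Otherwise let $S$ contain $r$ indices with the smallest values of $|x_k^\top u|$, and put
$$S_0=\{k\in S:y_k=1,\ |x_k^\top u|\le\rho\}.$$
Let $h\in\mathbb R^S$ have independent uniform entries $\pm2\rho$ on $S_0$ and zeros elsewhere. Set $\zeta=X_S^\dagger h$ and $U=u+\zeta$, where $X_S^\dagger$ is the pseudoinverse of the submatrix with rows in $S$.

Then $X_S\zeta=h$, $\mathbb E\zeta=0$ and $\|\zeta\|\le2\rho\sqrt r/\sigma$. The norm requirement follows from $\mathbb E\|U\|\le(1+\mathbb E\|\zeta\|^2)^{1/2}$. For $x=x_k+\delta\in B_k$, independence gives
$$\mathbb E|\delta^\top\zeta|\le2\rho\,\|(X_S^\dagger)^\top\delta\|\le2\rho^2/\sigma.$$
We verify (17) in four cases.

*Case 1: $k\in S_0$.* Here $D_k=\mathbf 1[h_k>0]$, so
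$$\mathbb E[D_kx^\top U]=\tfrac12x^\top u+\rho+\mathbb E[D_k\delta^\top\zeta].$$
Since $|x^\top u|\le2\rho$, the first two terms sum to at least $(x^\top u)_+$.

*Case 2: $k\in S\setminus S_0$ and $y_k=1$.* Here $x_k^\top U=x_k^\top u$ and $|x_k^\top u|>\rho$. Thus $D_k$ is deterministic and $\mathbb E[D_kx^\top U]=(x^\top u)_+$.

*Case 3: $k\in S$ and $y_k=-1$.* Here $x^\top U=x^\top u+\delta^\top\zeta$, and the ReLU is $1$-Lipschitz.

*Case 4: $k\notin S$.* Then $n>d$, and $\|X_Su\|\ge\sigma$ implies $|x_k^\top u|\ge\sigma/\sqrt d$. Since $\sigma\le R$, both $x^\top u$ and $x^\top U$ differ from $x_k^\top u$ by at most
$$\rho+2R\rho\sqrt d/\sigma\le3R\rho\sqrt d/\sigma<\sigma/\sqrt d.$$
No sign changes, so both expectations in (17) equal $(x^\top u)_+$.

Now take any network $f=\sum_j\alpha_j(x^\top u_j)_+$ with unit $u_j$ and path norm $M$. Construct $U_j$ as above when $\alpha_j>0$, and with the labels reversed when $\alpha_j<0$. Let $E_{ji}$ be the event that $U_j$ has pattern $i$ on the clean data, and set
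$$v_i=\sum_{\alpha_j>0}\alpha_j\,\mathbb E[U_j\mathbf 1_{E_{ji}}],\qquad w_i=\sum_{\alpha_j<0}|\alpha_j|\,\mathbb E[U_j\mathbf 1_{E_{ji}}].$$
Subadditivity gives $\sum_i(\|v_i\|+\|w_i\|)\le(1+2r\rho^2/\sigma^2)M$. Together with (17), it also gives, on $B_k$,
$$\underline f_k\ge f-2M\rho^2/\sigma\ \text{ if }y_k=1,\qquad\overline f_k\le f+2M\rho^2/\sigma\ \text{ if }y_k=-1.$$
Since $\phi$ is nonincreasing, the loss in (8) depends only on these bounds. Hence
$$p_{\rm os}\le J(f)+2\beta Mr\rho^2/\sigma^2+2LM\rho^2/\sigma.$$
Use $\beta M\le J(f)$ and take the infimum over $f$. $\blacksquare$

### A.6 Proof of Proposition 5

**(a)** Consider the vertices $z_1=x_1-\epsilon(1,1)$ and $z_2=x_2-\epsilon(1,-1)$. Let $v,w$ be their dual basis, so that $z_1^\top v=z_2^\top w=1$ and $z_2^\top v=z_1^\top w=0$. For a small neighborhood and small $\epsilon$, the vectors $v$ and $w$ are close to $(\frac14,\frac12)$ and $(\frac14,-\frac12)$. We may assume that their first coordinates differ by at most $1/60$.

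On $B_1=z_1+[0,2\epsilon]^2$, the network $f=(x^\top v)_+-(x^\top w)_+$ satisfies
$$f(x)\ge\min\{x^\top v,\ x^\top(v-w)\}\ge1-\epsilon/30.$$
Similarly $-f\ge1-\epsilon/30$ on $B_2$. Rescaling $f$ to have zero loss gives
$$p^\star\le\frac{\beta(\|v\|+\|w\|)}{1-\epsilon/30}.\tag{18}$$

For the lower bound, put $\Phi(u)=\|v\|(z_1^\top u)_+-\|w\|(z_2^\top u)_+$. Let $\gamma$ be the angle between $z_1$ and $z_2$, which is close to $2\arctan\frac12$. Parametrize unit vectors by $s\in[-\pi,\pi]$, with $z_2^\top u=\|z_2\|\sin s$ and $z_1^\top u=\|z_1\|\sin(s+\gamma)$. Since $\|v\|\|z_1\|=\|w\|\|z_2\|=1/\sin\gamma$, concavity gives
$$\begin{aligned}\Phi(u)&=\frac{\sin(s+\gamma)}{\sin\gamma}\le1-|s|\cot\gamma&&\text{for }-\gamma\le s\le0,\\ \Phi(u)&=\frac{\cos(s+\gamma/2)}{\cos(\gamma/2)}\le1-s\tan\frac\gamma2&&\text{for }0\le s\le\frac{\pi-\gamma}2.\end{aligned}$$
Elsewhere $\Phi(u)\le0$. Both $\cot\gamma$ and $\tan(\gamma/2)$ exceed $1/3$, so $\Phi(u)\le1-|\sin s|/3$ for all $s$.

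Suppose that $|z_2^\top u|\le\epsilon/2$. Then $u$ is close to $\pm(1,2)/\sqrt5$, so its coordinates have the same sign and exceed $1/4$ in magnitude. The vertices $z_2+(2\epsilon,0)$ and $z_2-(0,2\epsilon)$ then lie strictly on opposite sides of $u^\perp$, and $u$ is not stable.

A stable unit vector therefore has $|\sin s|\ge\epsilon/5$, using $\|z_2\|\le5/2$. This gives $\Phi(u)\le1-\epsilon/15$. The same argument with the two points exchanged gives $\Phi(u)\ge-(1-\epsilon/15)$.

Put $(\lambda_1,\lambda_2)=\beta(\|v\|,\|w\|)/(1-\epsilon/15)$, whose entries lie in $[0,\frac12]$. Every network $f$ with stable neurons satisfies
$$J(f)\ge\lambda_1(1-f(z_1))+\lambda_2(1+f(z_2))+\beta\|f\|\ge\lambda_1+\lambda_2.$$
Combining this with (18) gives $p_{\rm st}\ge\frac{1-\epsilon/30}{1-\epsilon/15}\,p^\star\ge(1+\epsilon/30)\,p^\star$.

**(b)** Each of the three coordinates of a stable vector $u$ has magnitude at least $\frac25\|u\|_1$. Summing gives $u=0$, so $p_{\rm st}=1$.

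In (10), assign the positive neurons $25\mathbf e_1$ and $25\mathbf e_2$ to the patterns $(1,0,0)$ and $(0,1,0)$. Assign the negative neuron $35\mathbf e_3$ to $(0,0,1)$. Then
$$a_1=a_2=25\cdot\tfrac35-35\cdot\tfrac25=1,\qquad b_3=50\cdot\tfrac25-35\cdot\tfrac35=-1.$$
The loss is zero, and so $p_{\rm os}\le85\beta$. $\blacksquare$
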